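# Sharp Limits on Dependent Sampling in Sequential SAA: Variance Bounds and Good Lattice Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pasupathy and Song prove that adaptive sequential SAA (sample average approximation) solves two-stage stochastic linear programs at the canonical Monte Carlo rate. They admit dependent scenarios by assuming that the sup-norm sampling error with $m$ scenarios is $O(m^{-1/2})$. We give sharp limits on this extension in terms of the first-stage dimension $n$.

First, suppose that the recourse is uniformly Lipschitz and that every square-integrable function is estimated with at most a constant multiple of its Monte Carlo variance. The worst possible root mean square sup-norm error then has order $m^{-1/2}$ for $n\le2$, $m^{-1/2}\log m$ for $n=3$, and $m^{-2/(n+1)}$ for $n\ge4$. The lower bounds hold on a newsvendor problem with one second-stage constraint.

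Second, on that problem with $n\ge4$, the algorithm itself loses the canonical rate under every geometrically growing sequence of good randomly shifted lattice rules. For a residual subset of an open set of costs, its expected optimality gap is $m^{-2/(n+1)+o(1)}$ along a subsequence, whatever solver is used. Within that open set, the costs with convergence exponent below $1/2$ form a null set of Hausdorff dimension exactly $n-3$.

## 1. INTRODUCTION

A *two-stage stochastic linear program* (2SLP) asks for a minimizer of $c^\top x+q(x)$ over a polytope $\mathcal X$, where $q(x)=\mathbb E[Q(x,\xi)]$ is the mean optimal value of a random linear program. SAA replaces $q$ by the average $Q_m$ over $m$ scenarios. The framework of Pasupathy and Song [18] solves a sequence of such problems, increasing $m$ geometrically and stopping each solve at a tolerance of order $m^{-1/2}$. Their complexity theorems give an expected optimality gap of order $m^{-1/2}$ and, under a condition on the solver, of order $W^{-1/2}$ after $W$ second-stage solves.

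The scenarios in [18] need not be independent. Dependence is controlled through Assumption 2 of that paper, whose main requirement, in unconditional form, is

$$\mathbb E\Big[\sup_{x\in\mathcal X}|Q_m(x)-q(x)|^2\Big]\le\frac{\kappa_0}{m}.\tag{U}$$

For Latin hypercube and randomized quasi-Monte Carlo (RQMC) sampling, [18] supports (U) with variance bounds at a fixed $x$, and notes that uniformity in $x$ is left untreated. Its closing section lists quasi-Monte Carlo among the schemes that preserve the rate. This raises three questions.

- (a) Does a Monte Carlo variance bound for every integrand imply (U)? If not, what uniform rate does it imply?
- (b) Do standard RQMC rules satisfy (U) on 2SLPs?
- (c) When (U) fails, is only the proof lost, or can the algorithm be slower?

### 1.1. Summary and Insight on Main Results

Say that a scheme has *gain* at most $\Gamma$ if its variance never exceeds $\Gamma$ times that of iid sampling. For uniformly Lipschitz recourse and bounded gain, Theorems 3.1, 4.2 and 4.3 answer (a) in every dimension.

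| First-stage dimension | Worst root mean square uniform error | Attained by |
|---|---|---|
| $n\le2$ | $m^{-1/2}$ | iid sampling |
| $n=3$ | $m^{-1/2}\log m$ | schemes with gain arbitrarily close to $1$ |
| $n\ge4$ | $m^{-2/(n+1)}$ | jittered random lattices, with gain $1$ |

Thus bounded gain implies (U) exactly when $n\le2$.

For (b) and (c) we consider randomly shifted lattice rules that are *good*, meaning that their Zaremba index is $m^{1-o(1)}$. This class contains the usual component-by-component constructions. For $n\ge4$, every geometrically growing sequence of such rules violates (U) on a newsvendor problem.

Theorem 5.5 describes what happens to the iterates when the optimum of that problem is interior. Let $\beta$ be the lower limit of $-\log\mathbb E[\text{gap}]/\log m$. The smallest value of $\beta$ is $2/(n+1)$, and it is taken on a residual set of costs. Moreover,

$$\dim_H\{c:\beta\le b\}=n+1-\frac2b,\qquad\frac2{n+1}\le b<\frac12.$$

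If the sample-path problems are solved exactly, the formula extends to all $b<2$, and $\beta\ge2$ for almost every cost. The same rule is therefore very fast on almost all of these instances and slower than Monte Carlo on a dense set of them.

The mechanism is geometric. Lattice points lie on families of parallel hyperplanes with spacing $\delta\approx m^{-1/(n+1)}$. With a random technology matrix, the decision $x$ rotates the kink of $Q(x,\cdot)$ and can place it between two of these hyperplanes. Near such a decision, $Q_m$ is affine over a distance of order $\delta$ while $q$ is curved. This produces an error of order $\delta^2$. Theorem 3.1 shows that no scheme of bounded gain does worse when $n\ge4$.

### 1.2. Related Literature

Homem-de-Mello [9] transfers pointwise large deviation and central limit properties of non-iid estimators to SAA. Melnikov and Milz [15] prove uniform laws of large numbers for RQMC, without rates. Heitsch, Leövey and Römisch [8] and Leövey and Römisch [13] explain the good performance of RQMC on 2SLPs through the smoothness of low-order ANOVA terms.

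Chaining from moment bounds is classical [20]. With second moments and Lipschitz continuity alone, it gives $m^{-1/n}$ for $n\ge3$. Our upper bound adds two known ideas. One is the parametrization of points and slopes used for polytope approximation by Dudley [7] and Bronshtein and Ivanov [3]. The other is that a bounded nonnegative linearization error has variance controlled by its mean, as used for iid samples by Carmon, Livni and Yehudayoff [4].

The hyperplane structure of lattices was emphasized by Marsaglia [14]. The closest precursor of our lower bounds is the work of Pillichshammer and Sonnleitner [19], who use it to bound the isotropic discrepancy of lattice point sets from below. That result takes a supremum over all convex sets and does not concern minimizers. It is also known that a shifted lattice can have larger variance than Monte Carlo on some integrands [12]. Theorem 5.5 concerns the solutions of a fixed 2SLP and gives exact exponents.

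The dimension formula is of Jarník–Besicovitch type, and its lower bound uses the mass transference principle of Beresnevich and Velani [2]. The almost-everywhere assertion is in the spirit of metric results on lattice point counting [1, 21].

### 1.3. Organization of the Paper

Section 2 introduces the test problem and the assumptions. Section 3 proves the uniform upper bound, and Section 4 shows that it is sharp. Section 5 treats the iterates under lattice rules. Section 6 concludes.

## 2. PROBLEM SETUP

Let $\mathcal X\subset\mathbb R^n$ be compact and convex. Equality constraints can be eliminated, so $n$ may be taken to be the affine dimension of the feasible region. The scenarios $\xi_1,\dots,\xi_m$ each have the law of $\xi$ but may be dependent. Write

$$\mathcal E_mf=\frac1m\sum_{i=1}^mf(\xi_i)-\mathbb E[f(\xi)],\qquad\bar\epsilon_m(x)=\mathcal E_mQ(x,\cdot)=Q_m(x)-q(x).$$

All our lower bounds use a newsvendor with $n$ suppliers, random yields $T$ and random demand $h$:

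$$\mathcal X=\Big\{x\in\mathbb R^n_+:\sum_jx_j\le1\Big\},\qquad Q(x,\xi)=\min\{y\ge0:\ y\ge h-T^\top x\},\tag{NV}$$

where $\xi=(T,h)$ is uniform on $[0,1)^n\times[0,1)$. The recourse is fixed and complete, and $Q(\cdot,\xi)$ is $\sqrt n$-Lipschitz. Integrating over $h$ gives, on $\mathcal X$,

$$q(x)=\tfrac12\mathbb E(1-T^\top x)^2,\qquad\nabla q(x)=Hx-\tfrac12\mathbf 1,\qquad H=\tfrac1{12}I+\tfrac14\mathbf 1\mathbf 1^\top.$$

Let $\mathcal X^\circ$ be the interior of $\mathcal X$. Each $x^*\in\mathcal X^\circ$ is the unique solution of (NV) for the cost $c=\frac12\mathbf 1-Hx^*$. The optimality gap is then

$$\mu(x)=\tfrac12(x-x^*)^\top H(x-x^*)\ge\tfrac1{24}|x-x^*|^2.\tag{2.1}$$

The map $x^*\mapsto c$ is affine and invertible, so it preserves null sets, residual sets and Hausdorff dimension. We index costs by $x^*$.

### 2.1. Further Notation and Convention

We put $s=n+1$. The Euclidean norm is $|\cdot|$, the sup-norm on $\mathcal X$ is $\|\cdot\|$, and $\|\cdot\|_1,\|\cdot\|_\infty$ are the usual vector norms. Constants $C,C'$ may change from line to line and never depend on $m$. A set is *residual* if it contains a countable intersection of dense open sets.

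An *integration lattice* is a lattice $\mathcal L$ with $\mathbb Z^s\subseteq\mathcal L\subset\mathbb R^s$. If it has $m$ points in $[0,1)^s$, its dual $\mathcal L^\perp\subseteq\mathbb Z^s$ has determinant $m$. We write dual vectors as $(k,k_0)\in\mathbb Z^n\times\mathbb Z$. The *randomly shifted rule* [5] adds one uniform vector $\Delta$, modulo $1$, to these $m$ points. By Parseval's identity,

$$\mathbb E(\mathcal E_mf)^2=\sum_{v\in\mathcal L^\perp\setminus\{0\}}|\hat f(v)|^2.\tag{2.2}$$

For $w\in\mathbb R^s$ let $\Pi(w)=\prod_j\max(1,|w_j|)$. For $x\in\mathbb R^n$ define

$$\mathcal D_x=\{(k+k_0x,\,k_0):(k,k_0)\in\mathcal L^\perp\},\qquad Z(x)=\min_{w\in\mathcal D_x\setminus\{0\}}\Pi(w).$$

The lattice $\mathcal D_x$ also has determinant $m$, and $Z(0)$ is the classical Zaremba index.

### 2.2. Assumptions

**Assumption A (Lipschitz Recourse).** Every $Q(\cdot,\xi)$ is convex and $\Lambda$-Lipschitz on $\mathcal X$, and $\sigma^2:=\operatorname{Var}Q(x_0,\xi)<\infty$ for some $x_0\in\mathcal X$.

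**Assumption B (Gain at Most $\Gamma$).** Every square-integrable $f$ satisfies $\mathbb E(\mathcal E_mf)^2\le\Gamma\operatorname{Var}f(\xi)/m$.

**Assumption C (Good Lattice Rules).** Outer iteration $\ell$ uses a randomly shifted rule based on a deterministic lattice $\mathcal L_\ell$ with $m_\ell$ points. The sizes satisfy $\inf_\ell m_{\ell+1}/m_\ell>1$, and $Z_\ell(0)=m_\ell^{1-o(1)}$. The shifts may be dependent across iterations.

**Assumption D (Tolerance).** For constants $\kappa>0$ and $\tau\in(0,2]$, the iterate $\hat x^\ell\in\mathcal X$ is almost surely $\kappa m_\ell^{-\tau}$-optimal for $\min_{x\in\mathcal X}c^\top x+Q_{m_\ell}(x)$.

Assumption B holds for antithetic variates, Latin hypercubes and scrambled Sobol' nets [16, 17]. It is stronger than a variance bound for the functions $Q(x,\cdot)$ alone, so our counterexamples also apply to that weaker condition. A fixed lattice with a random shift does not have bounded gain, and we treat it separately under Assumption C.

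The index condition in Assumption C holds whenever the shift-averaged worst-case error in the unanchored mixed Sobolev space, with fixed positive weights, is $m^{-1+o(1)}$. Indeed, the square of that error is comparable to $\sum_{v\in\mathcal L^\perp\setminus\{0\}}\Pi(v)^{-2}\ge Z(0)^{-2}$. Component-by-component rules attain this error [6, 11].

Algorithm 1 of [18] satisfies Assumption D with $\tau=1/2$ and $\kappa=\nu\sigma_{\max}$, for every solver and warm start. Exact SAA satisfies it with $\tau=2$.

## 3. UNIFORM ERROR UNDER A VARIANCE BOUND

For $N\ge1$ define

$$r_n(N)=\begin{cases}N^{-1/2},&n\le2,\\ N^{-1/2}\log(2N),&n=3,\\ N^{-2/(n+1)},&n\ge4.\end{cases}$$

**Theorem 3.1 (Uniform Error).** *Suppose Assumptions A and B hold and $N:=m/\Gamma\ge1$. There is a constant $C_n$, depending only on $n$, such that*

$$\big(\mathbb E\|\bar\epsilon_m\|^2\big)^{1/2}\le\sigma N^{-1/2}+C_n\,\Lambda\operatorname{diam}(\mathcal X)\,r_n(N).$$

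*Proof.* **Normalization.** Subtract $Q(x_0,\xi)$ from $Q$, which accounts for the term $\sigma N^{-1/2}$. Translate and rescale so that $x_0=0$ and $\Lambda=\operatorname{diam}(\mathcal X)=1$. Extend $Q$ to $\mathbb R^n$ by $\inf_{y\in\mathcal X}\{Q(y,\xi)+|x-y|\}$ and mollify in $x$. This changes $\|\bar\epsilon_m\|$ by an arbitrarily small deterministic amount. We may therefore assume that $Q(\cdot,\xi)$ is convex and smooth, with $|\nabla Q|\le1$ and $|Q|\le2$ on $\mathcal X$.

**Affine minorants.** Let $B=\{z:|z|\le2\}$. For $z\in B$ put

$$y_z=\operatorname*{argmin}_{y\in\mathcal X}\big\{q(y)+\tfrac12|y-z|^2\big\},\qquad g_z=z-y_z.$$

Then $|g_z|\le3$, and $g_z-\nabla q(y_z)$ lies in the normal cone of $\mathcal X$ at $y_z$. Conversely, if $|g|\le1$ and $y$ minimizes $q(y)-g^\top y$ over $\mathcal X$, then $z=y+g\in B$ and $(y_z,g_z)=(y,g)$. Define

$$A_z(x,\xi)=Q(y_z,\xi)+\big(\nabla Q(y_z,\xi)+g_z-\nabla q(y_z)\big)^\top(x-y_z),\qquad R_z=Q-A_z.$$

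For $x\in\mathcal X$ we have $0\le R_z(x,\xi)\le6|x-y_z|$ and

$$\mathbb ER_z(x,\xi)=q(x)-q(y_z)-g_z^\top(x-y_z).$$

Consequently, for $z,w\in B$,

$$0\le\mathbb ER_w(y_z,\xi)+\mathbb ER_z(y_w,\xi)=(g_z-g_w)^\top(y_z-y_w).$$

Since $z-w=(y_z-y_w)+(g_z-g_w)$, this inner product is at most $|z-w|^2$, and $|y_z-y_w|\le|z-w|$. Hence

$$\mathbb ER_w(y_z,\xi)\le|z-w|^2,\qquad\mathbb E\big[R_w(y_z,\xi)^2\big]\le6|z-w|^3.\tag{3.1}$$

**Reduction to the minorants.** Partition $B$ by the dyadic cubes of side $2^{-j}$, for $j\ge0$. Level $j$ has at most $C2^{jn}$ nonempty cells. Choose a point in each cell, and let $\pi_jz$ be the chosen point in the cell containing $z$. For an integer $J\ge0$ put

$$S=\sup_{z\in B}\big|\mathcal E_mA_{\pi_Jz}(y_z,\cdot)\big|.$$

We claim that

$$\|\bar\epsilon_m\|\le S+n4^{-J}.\tag{3.2}$$

Fix $x\in\mathcal X$. First take $z=x+\nabla q(x)$ and $w=\pi_Jz$, so that $y_z=x$. Since $R_w\ge0$, (3.1) gives

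$$\bar\epsilon_m(x)\ge\mathcal E_mA_w(x,\cdot)-\mathbb ER_w(x,\xi)\ge-S-n4^{-J}.$$

For the other direction, take $g=\nabla Q_m(x)$ and let $y$ minimize $q(y)-g^\top y$ over $\mathcal X$. Put $z=y+g$ and $w=\pi_Jz$. Then

$$Q_m(x)\le Q_m(y_w)+g^\top(x-y_w),\qquad q(x)\ge q(y)+g^\top(x-y).$$

Subtracting gives $\bar\epsilon_m(x)\le\bar\epsilon_m(y_w)+\mathbb ER_z(y_w,\xi)$. The first term equals $\mathcal E_mA_w(y_w,\cdot)$, which is at most $S$ because $\pi_Jw=w$. The second is at most $n4^{-J}$. This proves (3.2).

**Chaining.** If $a$ is a random affine function and $Y\subset\mathbb R^n$ is a deterministic compact set, then

$$\mathbb E\sup_{y\in Y}a(y)^2\le(n+1)^2\sup_{y\in Y}\mathbb E\,a(y)^2.\tag{3.3}$$

To see this, take a simplex with vertices in $Y$ and maximal volume in the affine hull of $Y$. By Cramer's rule, every point of $Y$ has barycentric coordinates in $[-1,1]$. So $\sup_Y|a|$ is at most the sum of $|a|$ over the vertices.

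On a cell of level $j\ge1$, both $w=\pi_jz$ and $w'=\pi_{j-1}z$ are constant. Apply (3.3) to

$$a(x)=\mathcal E_m(A_w-A_{w'})(x,\cdot)=\mathcal E_m(R_{w'}-R_w)(x,\cdot),$$

with $Y$ the closure of the image of the cell under $z\mapsto y_z$. Assumption B and (3.1) give $\mathbb E\sup_Ya^2\le C8^{-j}/N$. Summing over the cells of level $j$ gives $C2^{j(n-3)}/N$.

At level $0$, the bound $|A_w|\le7$ and the same argument give $C/N$. Telescoping over the levels and applying Minkowski's inequality, we obtain

$$(\mathbb ES^2)^{1/2}\le CN^{-1/2}\sum_{j=0}^J2^{j(n-3)/2}.$$

Take $J=\lceil(\log_2N)/(n+1)\rceil$ and use (3.2). ∎

For $n\le2$, the theorem verifies (U) for every scheme of bounded gain. If the outer iterations are randomized independently, it also verifies the conditional form used in [18]. No smoothness of $q$ is needed, and the size of the second stage does not enter.

## 4. MATCHING LOWER BOUNDS

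We now work with (NV). Call a list of scenarios *aligned with* $p\in\mathbb R^n$ *at order* $k_0\in\mathbb N$ if the numbers $k_0(h-T^\top p)$ have the same fractional part $\phi$ for all scenarios $(T,h)$ in the list.

**Lemma 4.1.** *If the scenarios are aligned with $p$ at order $k_0$ and $p\pm e_1/(2k_0)\in\mathcal X$, then $\|\bar\epsilon_m\|\ge1/(192k_0^2)$.*

*Proof.* At least one of the intervals $(0,\frac12)$ and $(-\frac12,0)$ misses $\phi+\mathbb Z$. In the first case, $h-T^\top x$ does not change sign for any scenario as $x$ moves from $p$ to $p+e_1/(2k_0)$. In the second case, the same holds from $p$ to $p-e_1/(2k_0)$.

Thus $Q_m$ is affine on one of these segments. On that segment, the second difference of $q$ with step $1/(4k_0)$ equals $H_{11}/(16k_0^2)=1/(48k_0^2)$. That of $Q_m$ vanishes, and the two differ by at most $4\|\bar\epsilon_m\|$. ∎

For prime $m$, the *jittered random lattice* is

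$$\xi_i=\frac{((iz+b)\bmod m)+u_i}{m},\qquad i=1,\dots,m.$$

Here $z,b$ are uniform on $\mathbb Z_m^s$, the $u_i$ are uniform on $[0,1)^s$, and all are independent. This combines a classical construction [10] with jittering; see [22] for a close variant. For $i\ne j$, the map $(z,b)\mapsto(iz+b,jz+b)$ is a bijection modulo $m$. The scenarios are therefore uniform and pairwise independent, and every integrand has exactly its Monte Carlo variance.

**Theorem 4.2 (Random Lattices).** *For each $n\ge2$ there is $a_n>0$ such that, for all large primes $m$, the jittered random lattice satisfies on (NV)*

$$\mathbb P\big\{\|\bar\epsilon_m\|\ge a_nm^{-2/(n+1)}\big\}\ge\tfrac12.$$

*Proof.* Let $\mathcal V_K$ be the set of primitive integer vectors $(k,k_0)$ with

$$K/2\le k_0\le K,\qquad-k/k_0\in\big[\tfrac1{4n},\tfrac1{2n}\big]^n.$$

This region is the $K$-fold dilate of a fixed polytope with nonempty interior, and primitive vectors have density $1/\zeta(s)$. We can therefore choose $K=Cm^{1/s}$ so that $|\mathcal V_K|\ge m$ for large $m$. Since $s\ge3$, we also have $2K^2<m$ for large $m$.

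Two distinct members of $\mathcal V_K$ are not parallel, so they have a nonzero $2\times2$ minor of absolute value at most $2K^2$. They are thus linearly independent modulo $m$. Hence the events $\{v^\top z\equiv0\bmod m\}$, $v\in\mathcal V_K$, are pairwise independent, each with probability $1/m$. The number $Y$ of these events that occur has mean $\lambda\ge1$, and

$$\mathbb P\{Y>0\}\ge\frac{(\mathbb EY)^2}{\mathbb EY^2}\ge\frac{\lambda^2}{\lambda+\lambda^2}\ge\frac12.$$

If the event for $(k,k_0)$ occurs, the scenarios without jitter are aligned with $p=-k/k_0$ at order $k_0$. Also $p\pm e_1/(2k_0)\in\mathcal X$ once $K\ge4n$. Jittering changes each $Q(x,\xi_i)$ by at most $1/m$. Lemma 4.1 now gives $\|\bar\epsilon_m\|\ge1/(192K^2)-1/m$, and the last term is of lower order. ∎

In dimension three, every level of the chain in Theorem 3.1 contributes equally. The next construction makes these contributions add up at a single decision.

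**Theorem 4.3 (The Critical Dimension).** *Let $n=3$ and $\Gamma>1$. There is $a_\Gamma>0$ such that, for every $m\ge16$, some scheme of gain at most $\Gamma$ satisfies $\mathbb E\|\bar\epsilon_m\|\ge a_\Gamma m^{-1/2}\log m$ on (NV).*

*Proof.* Fix a smooth $\Psi$ supported in $[-\frac18,\frac18]$ with $\Psi(0)=1$. Put

$$J=\big\lfloor\tfrac14\log_2m\big\rfloor,\qquad\psi(y)=\frac{d^2}{dy^2}\sum_{j=1}^J\Psi(2^jy).$$

Then

$$|\psi|\le C\sqrt m,\qquad\int\psi=0,\qquad\int_0^\infty y\psi(y)\,dy=J,\qquad|\hat\psi(\omega)|\le C|\omega|.\tag{4.1}$$

The last bound holds because $\sum_j|2^{-j}\omega\,\hat\Psi(2^{-j}\omega)|$ is bounded in $\omega$.

Draw $p$ uniformly from $[\frac16,\frac14]^3\subset\mathcal X$, and draw an independent uniform sign $\varsigma$. For a small constant $a>0$, set

$$\rho(T,h)=\frac{a\varsigma}{\sqrt m}\,\mathbf 1\{T\in[\tfrac12,1)^3\}\,\psi\Big(\frac{h-T^\top p}{T_1}\Big).$$

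For these $T$ we have $T^\top p\in[\frac14,\frac34]$, so $\rho$ vanishes unless $0<h<1$. By (4.1), $1+\rho$ is a probability density on the unit cube when $a$ is small. Given $(p,\varsigma)$, draw the scenarios iid from this density. The random sign makes each scenario uniform.

**Gain.** Let $f$ have mean zero. Conditioning on $(p,\varsigma)$ gives

$$\mathbb E(\mathcal E_mf)^2\le\frac1m\int f^2+\mathbb E\Big(\int f\rho\Big)^2.$$

Let $f_0$ equal $f$ on $[\frac12,1)^3\times[0,1)$ and zero elsewhere. Substitute $(T,h)=t(1,u_2,u_3,v)$, with Jacobian $t^3$, and put

$$F(u_2,u_3,v)=\int_{1/2}^1t^3f_0(t,tu_2,tu_3,tv)\,dt.$$

The Cauchy–Schwarz inequality gives $\int F^2\le\int f^2$. Moreover, $\int f\rho=a\varsigma m^{-1/2}I(p)$, where

$$I(p)=\int F(u_2,u_3,v)\,\psi(v-p_1-u_2p_2-u_3p_3)\,du\,dv.$$

Regard $I$ as a function on all of $\mathbb R^3$. Its Fourier transform in $p_1$ is $\hat\psi(-\omega)\hat F(-\omega p_2,-\omega p_3,\omega)$. Plancherel's theorem and (4.1) yield

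$$\int_{\mathbb R^3}I^2=\int_{\mathbb R}\frac{|\hat\psi(\omega)|^2}{\omega^2}\int_{\mathbb R^2}|\hat F(\theta,\omega)|^2\,d\theta\,d\omega\le C\int f^2.$$

Since $p$ has a bounded density, the gain is at most $1+Ca^2$. This is at most $\Gamma$ for small $a$.

**Error.** Integrating first over $h$ and using (4.1),

$$\big|\mathbb E[\bar\epsilon_m(p)\mid p,\varsigma]\big|=\Big|\int Q(p,\cdot)\rho\Big|=\frac{aJ}{\sqrt m}\int_{[1/2,1)^3}T_1^2\,dT\ge\frac{aJ}{32\sqrt m}.$$

Taking expectations finishes the proof. ∎

Two observations follow.

- (a) For $n\le2$, iid sampling gives $\mathbb E\bar\epsilon_m(0)^2=1/(12m)$ on (NV). Together with Theorems 4.2 and 4.3, this shows that the order $r_n$ cannot be improved in any dimension.
- (b) Convex conjugation preserves sup-norm distances. Thus $\|\bar\epsilon_m\|$ is also the largest error in the SAA optimal value over all costs $c$. The same sharp rates therefore apply when one scenario set is reused for a parametric study of the cost.

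## 5. ITERATION AND WORK COMPLEXITY UNDER LATTICE RULES

A large uniform error may occur far from the optimum, so Section 4 does not settle question (c). We now study the iterates on (NV) for a fixed cost, with $n\ge2$. The next three lemmas concern a single randomly shifted lattice rule. We use the subgradient

$$G(x)=-\frac1m\sum_{(T,h)}T\,\mathbf 1\{h>T^\top x\}\in\partial Q_m(x),$$

where the sum runs over the scenarios. Its mean is $\nabla q(x)$ for $x\in\mathcal X$.

Call $p\in\mathbb R^n$ *resonant of order* $k_0\in\mathbb N$ if $(-k_0p,k_0)\in\mathcal L^\perp$. The scenarios are then aligned with $p$ at order $k_0$ for every shift. Such a point is also resonant of every order that is a multiple of $k_0$.

We first show that a resonance near $x^*$ pushes every approximate sample-path solution away from $x^*$.

**Lemma 5.1.** *Let $p$ be resonant of order $k_0\le Z(0)/4$, and put $\delta=1/(4k_0)$. Suppose that the $\ell_1$-ball of radius $\delta$ about $p$ lies in $\mathcal X$ and that $\|x^*-p\|_1\le\delta/4$. If $\hat x$ is $\epsilon$-optimal for the sample-path problem with $\epsilon<\delta^2/64$, then*

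$$\mathbb P\Big\{\mu(\hat x)\ge\frac{\delta^2}{384n}\Big\}\ge\frac1{64}.$$

*Proof.* Let $\phi$ be the common fractional part of $k_0(h-T^\top p)$, and let $\theta$ be the first coordinate of $c+G(p)$. Both are functions of the shift $\Delta$. Call a shift *bad* if $\phi\in[\frac14,\frac34]$ and $|\theta|\ge\delta/32$.

For a bad shift, every scenario has $|h-T^\top p|\ge\delta$. The sample-path objective is then affine on the $\ell_1$-ball of radius $\delta$ about $p$. Any point within distance $\delta/2$ of $p$ can be improved by at least $\delta^2/64$ through a step of length $\delta/2$ along $\pm e_1$. Hence $\|\hat x-p\|_1>\delta/2$ and $\|\hat x-x^*\|_1\ge\delta/4$. By (2.1), $\mu(\hat x)\ge\delta^2/(384n)$.

It remains to bound the probability of a bad shift. Let $\mathcal A=\{\phi\in[\frac14,\frac12]\}$, and compare $\Delta\in\mathcal A$ with $\Delta'=\Delta+(0,\delta)$. The new fractional part lies in $[\frac12,\frac34]$. There are two kinds of scenario.

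- If $h<1-\delta$, then $k_0(h-T^\top p)$ increases by $\frac14$ without crossing an integer. Its sign does not change.
- If $h\ge1-\delta$, then initially $h>T^\top p$, because $\sum_jp_j\le1-\delta$. After the shift, $h$ wraps around into $[0,\delta)$. The new value of $k_0(h-T^\top p)$ is less than $\frac14$ and has fractional part at least $\frac12$, so it is negative.

Therefore, on $\mathcal A$,

$$\theta(\Delta')-\theta(\Delta)=V:=\frac1m\sum_{(T,h)}T_1\mathbf 1\{h\ge1-\delta\}.$$

The last coordinates of $\mathcal L$ form a group $\frac1{m'}\mathbb Z$, and each residue modulo $1$ occurs equally often in the rule. Since $(0,m')\in\mathcal L^\perp$, we have $m'\ge Z(0)\ge1/\delta$. Thus $V\le\delta+1/m'\le2\delta$.

Each scenario is uniform on the cube and determines $\phi$. Since $k_0p_2$ is a nonzero integer, integration first over $T_2$ gives

$$\mathbb E[V\mathbf 1_{\mathcal A}]=\tfrac14\cdot\tfrac12\cdot\delta=\delta/8.$$

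It follows that $\mathbb P(\mathcal A\cap\{V\ge\delta/16\})\ge1/32$. On this event, at least one of $\Delta,\Delta'$ is bad. Both are uniform, so a shift is bad with probability at least $1/64$. ∎

For the upper bounds we need the standard Zaremba index count, applied to $\mathcal D_x$.

**Lemma 5.2.** *Let $x\in\mathbb R^n$.*

- *(a) If all $B_j\ge1$, the box $\prod_j[-B_j,B_j]$ contains at most $3^s\prod_jB_j/Z(x)$ nonzero points of $\mathcal D_x$.*
- *(b) For $\eta\in(0,1)$, we have $\sum_{w\in\mathcal D_x\setminus\{0\}}\Pi(w)^{-2}\le C_{n,\eta}Z(x)^{-2+\eta}$.*

*Proof.* (a) If $\prod B_j<Z(x)$, there are no such points. Otherwise choose $b_j\in[1,B_j]$ with $\prod b_j=Z(x)$. Cover the box by at most $3^s\prod B_j/Z(x)$ half-open boxes with sides $b_j$. Two lattice points in one small box differ by a vector $w$ with all $|w_j|<b_j$. If $Z(x)>1$, then $\Pi(w)<Z(x)$, so $w=0$. If $Z(x)=1$, integrality forces first $k_0=0$ and then $k=0$.

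(b) The set $\{\Pi\le2^j\}$ is covered by $O((j+1)^s)$ centered boxes whose half-sides are powers of two, at least $1$, with product at most $2^{j+s}$. By (a), it contains at most $C(j+1)^s2^j/Z(x)$ nonzero lattice points. Multiply by $4^{1-j}$ and sum over all $j$ with $2^j\ge Z(x)$. ∎

Define

$$\mathcal T_m=\{\pm2^{-j}H^{-1}e_i:\ 1\le i\le n,\ 0\le j\le\log_2m\}.$$

This set has $O(\log m)$ elements and does not depend on $x^*$.

**Lemma 5.3.** *Fix $x^*\in\mathcal X^\circ$, $\eta\in(0,1)$, $\kappa>0$ and $\tau\in(0,2]$. Let $Z_*$ be the minimum of $Z$ over $\{0\}\cup((x^*+\mathcal T_m)\cap\mathcal X)$. For large $m$, every $\kappa m^{-\tau}$-optimal sample-path solution $\hat x$ satisfies*

$$\mathbb E\mu(\hat x)\le C\big(m^{-\tau}+Z_*^{-2+\eta}\log m\big),$$

*where $C$ does not depend on the lattice.*

*Proof.* Fix $x\in\mathcal X$ and let $f=T_j\mathbf 1\{h>T^\top x\}$. For $k_0\ne0$,

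$$\int_{T^\top x}^1e^{-2\pi\mathrm ik_0h}\,dh=\frac{e^{-2\pi\mathrm ik_0T^\top x}-1}{2\pi\mathrm ik_0},$$

while for $k_0=0$ the integral is $1-T^\top x$. Also, $|\int_0^1t^ae^{-2\pi\mathrm i\omega t}dt|\le1/\max(1,|\omega|)$ for $a=0,1,2$. Integrating over $T$ therefore gives

$$|\hat f(k,k_0)|\le C\big(\Pi(k+k_0x,k_0)^{-1}+\Pi(k,k_0)^{-1}\big).$$

By (2.2) and Lemma 5.2(b),

$$\mathbb E\|G(x)-\nabla q(x)\|_1^2\le C\big(Z(x)^{-2+\eta}+Z(0)^{-2+\eta}\big).\tag{5.1}$$

Choose a power of two $r_0\le1$ such that the $2n$ points $y=x^*\pm rH^{-1}e_i$ are feasible whenever $0<r\le r_0$. At these points $c+\nabla q(y)=\pm re_i$.

Let $r\in[m^{-\tau/2},r_0]$ be a power of two. Suppose $\|G(y)-\nabla q(y)\|_1\le r/2$ at all $2n$ points. Select the index and sign for which $\pm(\hat x-x^*)_i=\|\hat x-x^*\|_\infty$. Near-optimality and the subgradient inequality at the corresponding $y$ give

$$\kappa r^2\ge(c+G(y))^\top(\hat x-y)\ge\frac r2\|\hat x-x^*\|_\infty-Cr^2.$$

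Thus $\mu(\hat x)\le C'r^2$. By (5.1) and Markov's inequality,

$$\mathbb P\{\mu(\hat x)>C'r^2\}\le Cr^{-2}Z_*^{-2+\eta}.$$

Finally, summing over the $O(\log m)$ admissible values of $r$,

$$\mu(\hat x)\le4C'm^{-\tau}+\sum_r4C'r^2\,\mathbf 1\{\mu(\hat x)>C'r^2\}+\|\mu\|\,\mathbf 1\{\mu(\hat x)>C'r_0^2\}.$$

Take expectations. ∎

We next measure the set on which $Z$ is small.

**Lemma 5.4.** *Suppose Assumption C holds. Fix $A\ge1$, $\gamma\in(0,1)$ and $d\in(0,n]$. The set*

$$E_\ell(\gamma)=\{x\in[-A,A]^n:Z_\ell(x)\le m_\ell^\gamma\}$$

*has a cover by cubes with $\sum(\text{side})^d\le m_\ell^{\gamma(n+1-d)-1+o(1)}$. Consequently, $Z_\ell(x)\ge m_\ell^{1-o(1)}$ for almost every $x\in\mathbb R^n$.*

*Proof.* Drop the index $\ell$ and put $M=m^\gamma$. For large $\ell$ we have $M<Z(0)$, so a vector witnessing $Z(x)\le M$ has $k_0\ne0$. Choose powers of two $K,R_1,\dots,R_n\ge1$ with

$$K\le|k_0|<2K,\qquad R_j\le\max(1,|k_j+k_0x_j|)<2R_j.$$

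Then $K\prod R_j\le M$, so there are $O(\log^sm)$ possible choices. Fix one.

Since $|k_j|\le4A\max(K,R_j)$, Lemma 5.2(a) at $x=0$ leaves at most $CK\prod_j\max(K,R_j)/Z(0)$ possible dual vectors. Each confines $x_j$ to an interval of length at most $\min(2A,4R_j/K)$. It therefore confines $x$ to at most $C\prod_j\min(K,R_j)$ cubes of side $1/K$. The total number of cubes is at most

$$\frac{CK^{n+1}\prod_jR_j}{Z(0)}\le\frac{CK^nM}{Z(0)}.$$

Since $K\le M$ and $d\le n$, they contribute at most $CM^{n+1-d}/Z(0)$ to the sum. This proves the covering bound.

For $d=n$ the bounds are summable in $\ell$. Apply the Borel–Cantelli lemma for all rational $\gamma<1$ and all integers $A$. ∎

We will use the mass transference principle [2, Theorem 2] in the following form. Let $B(p_i,r_i)$ be balls in $\mathbb R^n$ with $r_i\to0$, and let $0<d<n$. Suppose almost every point lies in infinitely many of the balls $B(p_i,r_i^{d/n})$. Then the set of points lying in infinitely many $B(p_i,r_i)$ has infinite $d$-dimensional Hausdorff measure in every ball.

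For $x^*\in\mathcal X^\circ$, define the convergence exponent of the iterates by

$$\beta(x^*)=\liminf_{\ell\to\infty}\frac{-\log\mathbb E\mu(\hat x^\ell)}{\log m_\ell}.$$

**Theorem 5.5 (Iteration Complexity).** *Consider (NV) with $n\ge2$. Suppose Assumption C holds and that, for each $x^*\in\mathcal X^\circ$, the iterates satisfy Assumption D with the same $\tau\in(\frac2{n+1},2]$. Then:*

- *(a) $\beta\ge\frac2{n+1}$ on all of $\mathcal X^\circ$, with equality on a residual subset.*
- *(b) For $\frac2{n+1}\le b<\tau$, the set $\{x^*\in\mathcal X^\circ:\beta(x^*)\le b\}$ has Hausdorff dimension $n+1-2/b$.*
- *(c) The set $\{x^*\in\mathcal X^\circ:\beta(x^*)<\tau\}$ is Lebesgue null and has Hausdorff dimension $n+1-2/\tau$.*

*Proof.* **Upper bounds on the slow sets.** Take $A=1$ in Lemma 5.4. Let $\gamma\in(0,1)$ and suppose $\beta(x^*)<\min(\tau,2\gamma)$. Lemma 5.3, with $\eta$ small, forces $Z_*\le m_\ell^\gamma$ for infinitely many $\ell$. Since eventually $Z_\ell(0)>m_\ell^\gamma$, we obtain

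$$\{\beta<\min(\tau,2\gamma)\}\subseteq\mathcal N_\gamma:=\limsup_{\ell\to\infty}\big(E_\ell(\gamma)-\mathcal T_{m_\ell}\big).\tag{5.2}$$

For $x\in[-1,1]^n$, every coordinate of $(k,k_0)$ is at most $2\Pi(k+k_0x,k_0)$ in absolute value. Hence $Z(x)\ge\frac12Z(0)^{1/s}$, and $\mathcal N_\gamma$ is empty for $\gamma<1/s$. This proves the inequality in (a).

The $\ell$th set on the right of (5.2) is a union of $O(\log m_\ell)$ translates of $E_\ell(\gamma)$. By Lemma 5.4 and the geometric growth of $m_\ell$, its covering sums are summable in $\ell$ whenever $d\in(0,n]$ and $d>n+1-1/\gamma$. For those $d$, the set $\mathcal N_\gamma$ has zero $d$-dimensional Hausdorff measure.

Taking $d=n$ and all rational $\gamma<1$ shows that $\{\beta<\tau\}$ is null. Letting $\gamma\downarrow b/2$ gives the upper bound in (b).

**Density of resonances.** Fix $\gamma\in(1/s,\tau/2)$, and put

$$K_\ell=m_\ell^\gamma,\qquad d_0=n+1-1/\gamma\in(0,n).$$

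Let $\mathcal R_\ell$ be the finite set of points in $[-\ell,\ell]^n$ that are resonant for $\mathcal L_\ell$ of some order at most $K_\ell$.

For every $x$, Minkowski's convex body theorem applied to $\mathcal D_x$ gives a nonzero dual vector with

$$0\le k_0\le K_\ell,\qquad\|k+k_0x\|_\infty\le(m_\ell/K_\ell)^{1/n}.$$

This vector shows that $Z_\ell(x)\le\max(1,k_0)\,m_\ell/K_\ell$. By Lemma 5.4, for almost every $x$ we must have $k_0\ge K_\ell^{1-o(1)}$. Taking $p=-k/k_0$ gives

$$\operatorname{dist}(x,\mathcal R_\ell)\le K_\ell^{-d_0/n+o(1)}\qquad\text{for almost every }x\in\mathbb R^n.\tag{5.3}$$

Put $r_\ell=1/(32\sqrt n\,K_\ell)$ and, using open balls, define

$$\mathcal W_\gamma=\limsup_{\ell\to\infty}\bigcup_{p\in\mathcal R_\ell}B(p,r_\ell).$$

By (5.3), every tail union is dense and open, so $\mathcal W_\gamma$ is residual. For $0<d<d_0$, (5.3) also verifies the hypothesis of the mass transference principle. Therefore $\dim_H(\mathcal W_\gamma\cap\mathcal X^\circ)\ge d_0$.

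**Lower bounds on the slow sets.** Let $x^*\in\mathcal W_\gamma\cap\mathcal X^\circ$. For infinitely many $\ell$ there is $p\in\mathcal R_\ell$ with $\|x^*-p\|_1\le1/(32K_\ell)$. Replace its order by a multiple $k_0\in[K_\ell,2K_\ell]$, and put $\delta=1/(4k_0)$. Then $\|x^*-p\|_1\le\delta/4$.

The remaining hypotheses of Lemma 5.1 hold for all large such $\ell$. The ball about $p$ is feasible because $x^*$ is interior. We have $k_0\le Z_\ell(0)/4$ because $\gamma<1$, and $\kappa m_\ell^{-\tau}<\delta^2/64$ because $2\gamma<\tau$. Hence

$$\mathbb E\mu(\hat x^\ell)\ge C^{-1}m_\ell^{-2\gamma}\quad\text{for infinitely many }\ell,$$

so $\beta(x^*)\le2\gamma$.

Taking $\gamma=b/2$ proves (b) for $b>2/s$. Intersecting the sets $\mathcal W_\gamma$ along a sequence $\gamma\downarrow1/s$ proves the residual assertion in (a), and also settles the endpoint of (b). The dimension in (c) follows from (b) by taking a countable union as $b\uparrow\tau$. ∎

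As in [18], let $W_L$ count the second-stage problems solved through outer iteration $L$. Each scenario is solved at least once, so $W_L\ge m_L$.

**Corollary 5.6 (Work Complexity).** *Let $n\ge4$. Run Algorithm 1 of [18] on (NV), with any solver and with sampling that satisfies Assumption C. For a residual set of $x^*\in\mathcal X^\circ$,*

$$\limsup_{L\to\infty}\ \mathbb E[W_L^{\,b}]\;\mathbb E[\mu(\hat x^L)]=\infty\qquad\text{for every }b>\frac2{n+1},$$

*and in particular for $b=1/2$. The set $\{x^*\in\mathcal X^\circ:\beta(x^*)<1/2\}$ is null and has Hausdorff dimension $n-3$.*

*Proof.* Apply Theorem 5.5 with $\tau=1/2$ and use $W_L\ge m_L$. ∎

We add three observations.

- (a) The corollary does not contradict the theorems of [18], which assume (U). It shows that their conclusions do not extend to good randomly shifted lattice rules. The sets $\mathcal W_\gamma$ depend only on the lattices, so a better solver, warm start or tolerance does not help.
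- (b) The failure of (U) is not confined to a subsequence or to unlucky shifts. Apply (5.3) at one interior point where it holds, pass to an order in $[K_\ell,2K_\ell]$, and use Lemma 4.1. Letting $\gamma\downarrow1/s$ gives $\|\bar\epsilon_{m_\ell}\|\ge m_\ell^{-2/(n+1)-o(1)}$ uniformly over all shifts.
- (c) With exact solves, Theorem 5.5(c) gives $\mathbb E\mu(\hat x^\ell)\le m_\ell^{-2+o(1)}$ for almost every interior optimum. An asymptotic study at a randomly drawn cost would therefore miss the slow instances.

## 6. CONCLUDING REMARKS

For uniformly Lipschitz recourse, a variance comparison with Monte Carlo guarantees the uniform error assumption of sequential SAA only in first-stage dimensions one and two. Dimension three costs a logarithm, and higher dimensions reduce the exponent to $2/(n+1)$. For good randomly shifted lattice rules, the same exponent governs the worst behavior of the iterates on a one-constraint 2SLP with an interior optimum.

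The two results have different scopes. The bounded-gain lower bounds concern the uniform error and make no claim about the gap at a fixed cost. The lattice lower bound does concern a fixed cost, but it holds along a subsequence and on a null set of costs. Neither rules out a proof of (U) for a particular scheme, such as Latin hypercube sampling or nested scrambling. They show that for $n\ge3$ such a proof must use more than a bound on the scheme's gain.
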